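# USAD by Symmetry: A Short Proof of Validity and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

*Uncertainty-aware Statistical Adversarial Detection* (USAD), due to Zhou et al., is a permutation test built from two statistics, the *variance discrepancy* (VD) and the *perturbation-based covariance discrepancy* (PCD). Its main guarantee is that the VD, PCD and USAD tests control the false-alarm rate and are consistent. The original consistency proof uses two exponential inequalities for $U$-statistics and a separate covariance estimate for sampling without replacement. We replace all three with one elementary lemma. Both discrepancies come from averaging a function of four examples that changes sign when its arguments are suitably exchanged. Centered terms on disjoint quadruples are therefore exactly uncorrelated: by independence before shuffling, and by the sign change after it. The resulting proof is self-contained and needs no condition on the ratio of the sample sizes.

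## 1 Introduction

Adversarial examples can be detected in batches by testing whether incoming queries have the same distribution as a clean reference sample. This approach is called *statistical adversarial detection* (SAD). Zhou et al. [1] designed three SAD statistics: VD compares the spread of features, PCD compares their response to Gaussian noise, and USAD combines the two. They proved that the associated permutation tests control the Type-I error [1, Theorem 1] and are consistent [1, Theorems 2–3 and Corollary 4].

Most of the work lies in consistency, because a shuffled sample has dependent entries under the alternative. In [1], the observed statistics are handled by Hoeffding's inequality [2], and shuffled PCD by an exponential inequality of Kim, Balakrishnan and Wasserman [3]. That inequality does not cover VD, so shuffled VD receives its own covariance estimate.

We show that one calculation covers all these cases. For VD, the point is to keep the *difference* of the two sample variances inside each summand. Covariances that had to be estimated then vanish exactly. A cancellation of this kind appears in [3, 4] for degenerate statistics such as PCD. For disjoint quadruples it needs no degeneracy, and disjoint quadruples are enough for consistency. Appendix B discusses related work.

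Our contributions are: (1) a single second-moment lemma covering VD and PCD, both observed and shuffled; (2) a proof of all four guarantees of [1] that uses no concentration theorem, variance formula or analysis of permutation quantiles; (3) consistency for arbitrary ratios of the sample sizes and varying numbers of permutations. The short argument for Type-I error is classical, and we claim no novelty for it.

## 2 Statistical Adversarial Detection

**Problem Setup.** The reference sample $X=(x_1,\dots,x_n)\sim\mathbb P^n$ and the query sample $Y=(y_1,\dots,y_m)\sim\mathbb Q^m$ are independent, with $n,m\ge2$. Put $N=n+m$, and let $Z=(z_1,\dots,z_N)$ list $X$ followed by $Y$.

PCD draws independent Gaussian perturbations for each input and uses them to compute a feature covariance matrix. We regard these perturbations as part of the example. The examples remain independent, and the feature vector $f(a)$ and covariance matrix $\Sigma_a$ are functions of the example $a$. For the two kernels of [1], we abbreviate $\ell(f(a),f(b))$ to $\ell(a,b)$ and $\rho(\Sigma_a,\Sigma_b)$ to $\rho(a,b)$. All functions are measurable.

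**Permutation Test.** Write $Z^\pi=(z_{\pi(1)},\dots,z_{\pi(N)})$. In any such list, the first $n$ entries serve as the reference sample. Let $\pi_1,\dots,\pi_R$ be i.i.d. uniform permutations, independent of all the data. For a statistic $S$, set $S_0=S(Z)$ and $S_r=S(Z^{\pi_r})$. The test at level $\alpha\in(0,1)$ rejects when

$$
p=\frac{\#\{0\le r\le R: S_r\ge S_0\}}{R+1}\le\alpha. \tag{1}
$$

This is the threshold rule of [1]: both rules reject exactly when at least $(1-\alpha)(R+1)$ of the permuted statistics are strictly below $S_0$.

## 3 Test Statistics and Their Common Symmetry

Let $\mathcal I$ be the set of ordered quadruples $I=(i_1,i_2,i_3,i_4)$ of distinct indices with $1\le i_1,i_2\le n<i_3,i_4\le N$. For a real function $h$ of four examples, define

$$
U_h(Z)=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}h(Z_I),\qquad \theta_h=E\,h(x_1,x_2,y_1,y_2),
$$

where $Z_I=(z_{i_1},z_{i_2},z_{i_3},z_{i_4})$. Call $h$ *sign-reversing* if some fixed rearrangement of its arguments turns $h$ into $-h$.

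### 3.1 Variance Discrepancy

**Test.** Let $V_{\mathbb P}=E\ell(x_1,x_1)-E\ell(x_1,x_2)$, and define $V_{\mathbb Q}$ likewise. The alternative $H_1^{\rm V}$ is $\theta_{\rm V}:=V_{\mathbb P}-V_{\mathbb Q}\ne0$.

**Estimator.** The VD statistic is $D(Z)^2$, where

$$
D(Z)=\widehat V(X)-\widehat V(Y),\qquad \widehat V(X)=\sum_i\frac{\ell(x_i,x_i)}{n}-\sum_{i\ne j}\frac{\ell(x_i,x_j)}{n(n-1)},
$$

and $\widehat V(Y)$ is defined analogously. Averaging term by term shows that $D=U_h$ and $\theta_{\rm V}=\theta_h$ for

$$
h(a,b,c,d)=[\ell(a,a)-\ell(a,b)]-[\ell(c,c)-\ell(c,d)]. \tag{2}
$$

Exchanging $(a,b)$ with $(c,d)$ reverses the sign.

### 3.2 Perturbation-based Covariance Discrepancy

**Test.** The squared distance between the kernel mean embeddings of the two covariance distributions is

$$
\theta_{\rm C}=E\rho(x_1,x_2)+E\rho(y_1,y_2)-2E\rho(x_1,y_1).
$$

The alternative $H_1^{\rm C}$ is that these embeddings differ, that is, $\theta_{\rm C}>0$.

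**Estimator.** The PCD statistic is

$$
C(Z)=\sum_{i\ne j}\frac{\rho(x_i,x_j)}{n(n-1)}+\sum_{i\ne j}\frac{\rho(y_i,y_j)}{m(m-1)}-2\sum_{i,j}\frac{\rho(x_i,y_j)}{nm}.
$$

Since $\rho$ is symmetric, $C=U_h$ and $\theta_{\rm C}=\theta_h$ for

$$
h(a,b,c,d)=[\rho(a,b)-\rho(a,d)]-[\rho(c,b)-\rho(c,d)]. \tag{3}
$$

Exchanging $a$ with $c$ reverses the sign.

### 3.3 The Aggregated Statistic

The USAD statistic is

$$
T(Z)^\top\widehat\Sigma^{-1}T(Z),\qquad T(Z)=\big(D(Z)^2,\ C(Z)\big)^\top.
$$

Here $\widehat\Sigma$ is a positive definite $2\times2$ matrix, estimated from clean data and held fixed across permutations. Its condition number is $\kappa=\lambda_{\max}(\widehat\Sigma)/\lambda_{\min}(\widehat\Sigma)$.

## 4 Theoretical Analysis

We state the guarantees here and prove them in Appendix C. The first concerns false alarms.

**Theorem 1.** *Suppose that $\mathbb P=\mathbb Q$ and, for USAD, that $\widehat\Sigma$ is independent of $Z$. For every $R$, each of the VD, PCD and USAD tests rejects with probability at most $\alpha$.*

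This is [1, Theorem 1], whose proof makes the same independence assumption. The second guarantee concerns power.

**Theorem 2.** *Fix $\mathbb P$, $\mathbb Q$ and $\alpha$. Let $\min(n,m)\to\infty$, and let $R$ depend on $(n,m)$ in any way subject to $\alpha(R+1)\ge1$. The rejection probability tends to $1$ for:*

*(a) VD, if $\ell$ is bounded and $H_1^{\rm V}$ holds;*

*(b) PCD, if $\rho$ is bounded and $H_1^{\rm C}$ holds;*

*(c) USAD, if both kernels are bounded, at least one of $H_1^{\rm V}$ and $H_1^{\rm C}$ holds, and $\kappa$ is bounded in probability.*

Parts (a), (b) and (c) contain Theorem 2, Theorem 3 and Corollary 4 of [1], respectively. Those results take $R$ fixed and $n/m\to c\in(0,\infty)$. The condition $\alpha(R+1)\ge1$ is also assumed there, and it is necessary because $p\ge1/(R+1)$.

## 5 Conclusion

The guarantees for USAD follow from two symmetries. Under the null, the observed sample is interchangeable with its shuffles, which gives validity. Under any hypothesis, the entries of one shuffled sample are interchangeable with each other, which drives the shuffled statistics to zero and gives consistency.

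## Appendix A Scope and Limitations

**Scope.** As in the proofs of [1], the feature map and kernels are fixed. The distribution $\mathbb Q$ is arbitrary, so it may be a mixture of clean and adversarial examples. The independence assumption in Theorem 1 holds when $\widehat\Sigma$ is computed from a separate clean pool. Theorem 2 allows $\widehat\Sigma$ to depend on $Z$ in any way.

**Limitations.** A second-moment argument gives only polynomial bounds on the Type-II error. We do not address the exponential rate sketched in the informal remark on low adversarial fractions in [1].

## Appendix B Related Works

**Type-I Error.** Tests with randomly drawn permutations go back to Dwass [5]. Our proof of Theorem 1 is the conditional Monte Carlo argument of Hemerik and Goeman [6], with the standard rank count. We use one extra random permutation in place of conditioning on an orbit. An auxiliary permutation is also used in [7].

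**Consistency.** Comparing the limits of the observed and permuted statistics goes back to Hoeffding [8]. Rindt et al. [9] carry this out for kernel independence tests using Markov's inequality. Kim and Schrab [10, Appendix C.2] reduce consistency to a comparison with one permuted statistic, allowing the number of permutations to vary. Inequality (4) below is a quantitative form of that reduction.

**Moments of Permuted $U$-statistics.** Counting overlapping index sets is the classical way to bound the variance of a $U$-statistic [11]. Antisymmetric kernels occur in the permutation limit theory of Chung and Romano [12].

The closest work to ours is the two-moments method of [3, Theorem 4.1], together with the related calculation in [4]. The idea of using the symmetry of the kernel to cancel permuted cross terms comes from there. Theorem 4.1 of [3] would give PCD a sharper rate than our lemma does. It combines a variance formula for the observed statistic with a separate analysis of the permuted one. It also requires a kernel of the form (3), which is degenerate under the null, whereas (2) generally is not. A proof assembled from that theorem would thus still need an argument for VD. Lemma 3 asks only whether two quadruples meet, and so treats all four cases together.

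## Appendix C Proofs of Theoretical Analysis

We begin with the only estimate needed.

**Lemma 3.** *Let $h$ be sign-reversing with $|h|\le M$, and let $\pi$ be a uniform permutation independent of $Z$. Then*

$$
E\big[(U_h(Z)-\theta_h)^2\big]\le4M^2\Big(\frac1n+\frac1m\Big)
\quad\text{and}\quad
E\big[U_h(Z^\pi)^2\big]\le4M^2\Big(\frac1n+\frac1m\Big).
$$

*Proof.* Put $\xi_I=h(Z_I)-\theta_h$ in the first case and $\xi_I=h((Z^\pi)_I)$ in the second. The quantity to be bounded is the average of $E[\xi_I\xi_J]$ over $I,J\in\mathcal I$. In both cases $E[\xi_I^2]\le M^2$, so each term is at most $M^2$ by Cauchy–Schwarz.

If $I$ and $J$ share no index, then $E[\xi_I\xi_J]=0$. In the first case, the two factors are independent and centered. In the second, let $\tau$ perform the sign-reversing rearrangement on the four indices of $I$ and fix all other indices. Replacing $\pi$ by $\pi\circ\tau$ preserves the law of $(Z,\pi)$, negates $\xi_I$, and leaves $\xi_J$ unchanged. Hence $E[\xi_I\xi_J]=-E[\xi_I\xi_J]$.

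Finally, fix $I$ and choose $J$ uniformly. Each of the first two indices of $J$ lies in $I$ with probability $2/n$, and each of the last two with probability $2/m$. So the fraction of nonzero terms is at most $4/n+4/m$. ∎

### C.1 Proof of Theorem 1

For USAD, condition on $\widehat\Sigma$. In all three cases, $S$ is then a fixed function and $Z$ has i.i.d. entries. Let $\sigma$ be one more independent uniform permutation. Since $Z^\sigma$ has the law of $Z$, we may run the test on $Z^\sigma$ without changing the rejection probability. The values $S_0,\dots,S_R$ then come from applying $\sigma,\sigma\circ\pi_1,\dots,\sigma\circ\pi_R$ to $Z$. These permutations are i.i.d. uniform and independent of $Z$, so the variables

$$
p_r=\frac{\#\{0\le s\le R:S_s\ge S_r\}}{R+1},\qquad 0\le r\le R,
$$

all have the law of $p=p_0$.

Let $G=\{r:p_r\le\alpha\}$. If $G$ is nonempty, choose $r\in G$ with $S_r$ smallest. Every member of $G$ is counted in $p_r$, so $|G|\le(R+1)p_r\le\alpha(R+1)$. Therefore $\Pr(p\le\alpha)=E|G|/(R+1)\le\alpha$. ∎

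### C.2 Proof of Theorem 2

Let $B=\#\{1\le r\le R:S_r\ge S_0\}$. If the test (1) does not reject, then $1+B>\alpha(R+1)\ge1$. In that case $B\ge1$, and so $2B\ge1+B>\alpha R$. Markov's inequality gives

$$
\Pr(p>\alpha)\le\frac{2\,E[B]}{\alpha R}=\frac2\alpha\Pr(S_1\ge S_0). \tag{4}
$$

Write $\pi=\pi_1$. In the three cases, the event $S_1\ge S_0$ implies, respectively,

$$
\text{(a)}\ \ D(Z^\pi)^2\ge D(Z)^2,\qquad
\text{(b)}\ \ C(Z^\pi)\ge C(Z),\qquad
\text{(c)}\ \ \kappa\,\|T(Z^\pi)\|^2\ge\|T(Z)\|^2.
$$

For (c), we used $\|t\|^2/\lambda_{\max}(\widehat\Sigma)\le t^\top\widehat\Sigma^{-1}t\le\|t\|^2/\lambda_{\min}(\widehat\Sigma)$.

Apply Lemma 3 to (2) in case (a), to (3) in case (b), and to both in case (c). Each left side tends to $0$ in probability, where in (c) we use that $\kappa$ is bounded in probability. The right sides tend in probability to $\theta_{\rm V}^2$, $\theta_{\rm C}$ and $\theta_{\rm V}^4+\theta_{\rm C}^2$, respectively, and each limit is positive under the corresponding hypothesis. Thus $\Pr(S_1\ge S_0)\to0$, and (4) shows that the power tends to $1$. ∎
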